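# Under LWE, Noise-Tolerant Learning Is Stronger than Statistical Queries on the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Every class that is efficiently learnable from statistical queries (SQ) is efficiently learnable with random classification noise. Kearns asked whether the converse holds. Of the two known counterexamples, one is not efficient as the noise rate $\eta$ approaches $1/2$. The other disappears when the SQ algorithm knows the input distribution or sees unlabeled data. We close both gaps under the learning with errors (LWE) assumption. We construct a class that is learnable on the uniform distribution at every noise rate $\eta<1/2$, in time polynomial in $1/(1-2\eta)$, but on which every polynomial-time SQ algorithm has error $1/2-o(1)$. A second class is learnable with noise on every distribution and stays hard for SQ algorithms that are told the distribution. For any polynomial $k$ fixed in advance, the lower bounds extend to queries about $k$ examples at a time.

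## 1 Introduction

This paper compares two ways of learning an unknown Boolean function $c$ on an input distribution $D$.

(i) **Noisy examples** (Angluin and Laird, 1988). The learner receives independent pairs $(z,\hat y)$, where $z\sim D$ and $\hat y$ is $c(z)$ flipped with probability $\eta<1/2$.

(ii) **Statistical queries** (Kearns, 1998). The learner names a predicate $\phi$ and receives an estimate of $\Pr[\phi(z,c(z))=1]$.

Kearns showed that (i) can simulate (ii) with overhead polynomial in $1/(1-2\eta)$. His simulation also covers SQ algorithms that are tailored to one distribution or that draw unlabeled inputs. He asked whether it accounts for all efficient noise-tolerant learning.

There are two partial answers. Blum, Kalai and Wasserman (2003) gave a separation on the uniform distribution, but their running time is not polynomial in $1/(1-2\eta)$. Feldman (2017) gave a separation with the required running time, but it relies on hiding $D$ from the SQ algorithm. To our knowledge, the question has remained open for a fixed distribution, and for SQ algorithms with unlabeled data. These cases matter because SQ lower bounds for a fixed distribution are commonly used as evidence that a noisy learning problem is hard.

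Our construction starts from a halfspace over *secret random features*. Someone who knows the features can identify the halfspace by averaging them against the noisy labels. We publish the feature key under homomorphic encryption, so a learner who holds examples can compute this average in encrypted form. We also publish a locked program, which releases the key when it is shown an encrypted average that identifies the halfspace. An SQ oracle averages only in the clear. A useful query would therefore have to correlate with the labels before the key has been released, and we prove that no efficient algorithm finds such a query.

Our lower bounds are computational. They apply to polynomial-time SQ algorithms, as in Kearns's definition, and they assume LWE. We do not bound the number of queries needed by an algorithm with unlimited time.

Our **main contributions**, all under LWE, are the following.

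**(a)** We separate the two models on the **uniform distribution**, with a learner whose time is polynomial in $1/(1-2\eta)$ (Theorem 5.1).

**(b)** We separate **distribution-free** noise-tolerant learning from SQ learning **with unlabeled data** (Theorem 5.2). Given a public random string, a single class is both learnable with noise on every distribution and SQ-hard on the uniform one (Theorem 5.3).

**(c)** The separations hold against **$k$-wise queries** for any polynomial $k$ fixed in advance. With subexponentially secure primitives the lower bound becomes $2^{n^{\Omega(1)}}$ (Remark 5.4). The previous gap for a fixed distribution was $n^{\Omega(\log\log n)}$, at constant noise.

## 2 Related Work

**Noise versus statistical queries.** Parities on $m$ bits have SQ complexity $2^{\Omega(m)}$ (Kearns, 1998; Blum et al., 1994). Blum, Kalai and Wasserman (2003) learn parities on $m=ab$ bits in time polynomial in $2^b$ and $(1-2\eta)^{-2^a}$. At constant noise this is $\mathrm{poly}(n)$ for $m$ of order $\log n\log\log n$. A superpolynomial gap needs $a\to\infty$, so the exponent of $1/(1-2\eta)$ is unbounded.

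Feldman (2017) gives an exponential separation using lines in a finite plane. That class has low SQ complexity on each fixed distribution. It is also easy with unlabeled data, since one can test the lines through pairs of sampled points. Both earlier lower bounds are unconditional, whereas ours are not.

**Other comparisons with SQ.** Private and replicable learners can learn parities (Kasiviswanathan et al., 2011; Noivirt et al., 2026), but from noiseless labels. Queries about several examples were studied by Blum, Kalai and Wasserman (2003) and by Feldman and Ghazi (2017). Feldman and Kanade (2012) showed that a class can have polynomial query complexity and still be computationally hard for SQ algorithms.

**Techniques.** Lockable obfuscation is due to Goyal, Koppula and Waters (2017) and Wichs and Zirdelis (2017). Both papers apply it to the decryption circuit of a homomorphic scheme. The idea of opening such a lock by a homomorphic computation also appears in impossibility results for quantum obfuscation (Alagic et al., 2021; Ananth and La Placa, 2021). We borrow this mechanism. What is new is a lock that noisy labels can open on any sufficiently diffuse distribution of positive examples, and that statistical queries cannot open.

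We also use two familiar devices. One is the label-weighted average of feature vectors (Servedio, 1999). The other is placing public information in the labels or the inputs (see Feldman and Kanade, 2012; Bun and Zhandry, 2016).

## 3 Preliminaries

**Notation.** The security parameter is $n$, and $\mathrm{negl}(n)$ denotes a quantity that is $n^{-\omega(1)}$. Indistinguishability is against non-uniform circuits of polynomial size. All concepts have circuits of size $\mathrm{poly}(n)$. The error of a hypothesis is $\mathrm{err}(h)=\Pr_{z\sim D}[h(z)\ne c(z)]$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 3.1 (Efficient learning with noise).** The learner is given $\epsilon,\beta,\gamma\in(0,1)$ and noisy examples with an unknown rate $\eta$ satisfying $1-2\eta\ge\gamma$. In time $\mathrm{poly}(n,1/\epsilon,1/\gamma,\log(1/\beta))$, it must output a circuit of error at most $\epsilon$ with probability at least $1-\beta$.

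**Definition 3.2 (Efficient SQ algorithms).** A *$k$-wise query* is a Boolean circuit on $k$ labeled examples. Its value is its acceptance probability on $k$ independent noiseless examples. Ordinary queries have $k=1$. A *legal oracle* of tolerance $\tau$ returns any number within $\tau$ of the value.

An *efficient* SQ algorithm is randomized and possibly non-uniform. It runs in time $\mathrm{poly}(n)$, uses tolerance $1/\mathrm{poly}(n)$, and writes its queries and hypothesis as circuits.

A class has *$k$-wise SQ error at least $e(n)$* if the following holds for every such algorithm and all large $n$. For some target and some legal oracle, the output has error at least $e(n)$ with probability $1-\mathrm{negl}(n)$.

**Assumption 3.3 (LWE; Regev, 2009).** For some constant $\kappa>0$, polynomially many LWE samples in dimension $N$, with modulus at most $2^{N^\kappa}$ and discrete Gaussian errors of width at least $2\sqrt N$, are indistinguishable from uniform.

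We use this assumption only through the next two results.

**Fact 3.4 (Leveled homomorphic encryption; Brakerski et al., 2012; Gentry et al., 2013).** Under LWE, for every polynomial depth bound $\Lambda(n)$ there is a semantically secure public-key encryption scheme with an evaluation algorithm as follows. For every key pair $(pk,sk)$, every encryption $ct$ of a string $K$, and every fan-in-two circuit $\Gamma$ of depth at most $\Lambda$,
$$\mathrm{Dec}_{sk}(\mathrm{Eval}_{pk}(\Gamma,ct))=\Gamma(K).$$
Evaluation takes time $\mathrm{poly}(n,|\Gamma|)$. It produces a fixed polynomial number of bits per output bit of $\Gamma$. Perfect correctness is obtained by the usual truncation of the errors.

**Fact 3.5 (Lockable obfuscation; Goyal et al., 2017; Wichs and Zirdelis, 2017).** Under LWE there are polynomial-time algorithms $\mathrm{Obf}$ and $\mathrm{Sim}$ as follows. Let $Q$ be a polynomial-size circuit with $n$ output bits, $K$ a polynomial-length message, and $\alpha\in\{0,1\}^n$.

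- *Correctness.* With probability $1-\mathrm{negl}(n)$, the circuit $\mathrm{Obf}(Q,\alpha,K)$ outputs $K$ on every input $v$ with $Q(v)=\alpha$, and $\bot$ on every other input.
- *Security.* For any fixed $Q,K$ and uniformly random $\alpha$, this circuit is indistinguishable from the output of $\mathrm{Sim}$, which receives only $n$ and the size parameters of $Q$ and $K$.

We also need two unconditional results.

**Fact 3.6 (List decoding; Sudan, 1997; Guruswami and Sudan, 1999).** Let $W\subseteq\mathbb F_q^2$ and $A>\sqrt{2d|W|}$. All polynomials of degree less than $d$ whose graphs contain at least $A$ points of $W$ can be listed in deterministic time $\mathrm{poly}(q,d)$.

**Fact 3.7 (Leftover hashing; Dodis et al., 2008).** Let $P$ be uniform on $\{0,1\}^s$, and let $Y$ be a $j$-bit function of $P$. Let $L:\mathbb F_2^s\to\mathbb F_2^n$ be an independent, uniformly random linear map. Then $(L,L(P),Y)$ is within total variation $2^{(n+j-s)/2}$ of $(L,U,Y)$, where $U$ is independent and uniform.

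## 4 Learning with an Encrypted Hint: Theoretical Analysis

In this section both kinds of learner are handed a string $\pi$, called the *hint*. Section 5 builds the hint into the concept class.

**Problem setting.** Let $d\le\mathrm{poly}(n)$ be a positive integer. Let $q$ be the least power of $4$ exceeding $2^{18}dn^9$, and put $T=q^2$. We take $n$ large enough that $T\le 2^n$.

A *feature key* $K$ consists of one polynomial $K_{a,b}$ of degree less than $T$ over $\mathbb F_{2^n}$ for each $(a,b)\in\mathbb F_q^2$. It defines a feature map $u_K:\{0,1\}^n\to\{\pm1\}^T$ by
$$u_K(x)_{a,b}=(-1)^{\text{first bit of }K_{a,b}(x)}.$$
For uniform $K$, the feature vectors of any $T$ distinct inputs are independent and uniform.

A polynomial $P$ of degree less than $d$ over $\mathbb F_q$ selects the $q$ features on its graph. Define
$$f_{K,P}(x)=\mathbf 1\Big\{\sum_{a\in\mathbb F_q}u_K(x)_{a,P(a)}\ge \frac{\sqrt q}{n}\Big\}.\tag{4.1}$$
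The probability $p=\Pr_K[f_{K,P}(x)=1]$ depends on neither $P$ nor $x$.

Call $K$ *spreading* if
$$\big\|\mathbb E_{x\sim\nu}u_K(x)\big\|^2\le 8n\quad\text{for every distribution $\nu$ with }\max_x\nu(x)\le 1/T.\tag{4.2}$$

**Lemma 4.1 (Random features).** We have $\frac12-\frac1n\le p\le\frac12$. A uniform key is spreading with probability at least $1-2^{-n}$.

Appendix A gives the proof.

For $W\subseteq\mathbb F_q^2$ with $|W|\le128n^3q$, let $\mathrm{List}(W)$ be the ordered list of polynomials of degree less than $d$ whose graphs contain at least $q/(32n^3)$ points of $W$. For larger $W$ the list is empty. Our choice of $q$ gives
$$\big(q/(32n^3)\big)^2>2d\cdot128n^3q,$$
so $\mathrm{List}$ is computable in polynomial time by Fact 3.6.

**The hint.** Fix a polynomial query arity $k=k(n)\ge1$ and set $d=3n+2k$. Use Fact 3.4 with the depth bound $\Lambda$ of Lemma B.1, which depends only on $n$ and $d$.

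1. Draw $K$ and $P$ uniformly. View $P$ as a string of $d\log_2q$ bits, and draw a uniform linear map $L$ from such strings to $\{0,1\}^n$.
2. Generate $(pk,sk)$ and an encryption $ct$ of $K$.
3. Let $Q$ be the following circuit on inputs $(e,j)$. It decrypts $e$ with $sk$ to get the indicator vector of a set $W\subseteq\mathbb F_q^2$. It then applies $L$ to the $j$th entry of $\mathrm{List}(W)$, or outputs $0^n$ if there is no such entry. Pad $Q$ so that its size parameters depend only on $n$.
4. Set $O=\mathrm{Obf}(Q,L(P),K)$ and $\pi=(pk,ct,O)$. Pad $\pi$ to a fixed polynomial length that is a power of two.

A triple $(K,P,\pi)$ is *valid* if this procedure can produce it with $K$ spreading and $O$ correct on all inputs. The sampled triple is valid with probability $1-\mathrm{negl}(n)$.

### 4.1 Noisy Examples

The first theorem says that, on any distribution, either memorization is accurate or the examples open the lock.

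**Theorem 4.2 (Recovery from noisy examples).** Let $(K,P,\pi)$ be valid. Let $c$ be any Boolean function with $c\le f_{K,P}$ pointwise, and let $D$ be any distribution on $\{0,1\}^n$. Given $\pi,\epsilon,\gamma$ and noisy examples of $c$, one can compute a hypothesis $h_0$ and a list of pairs in time $\mathrm{poly}(n,1/\epsilon,1/\gamma)$. With probability at least $3/4$, either $\mathrm{err}(h_0)\le\epsilon$ or the list contains $(K,P)$.

Appendix B gives the proof. One hint of fixed length serves every noise rate, because homomorphic evaluation compresses the examples into an input of fixed length for $O$.

### 4.2 Statistical Queries

A *real example* is a triple $(x,r,f_{K,P}(x))$, where $x$ is uniform and $r$ is an independent uniform string of polynomial length. A *dummy example* has an independent $\mathrm{Bernoulli}(p)$ bit as its last entry instead. Write $v(\phi)$ and $v_0(\phi)$ for the values of a $k$-wise query on real and dummy examples.

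**Theorem 4.3 (Queries do not distinguish real labels from dummy labels).** Assume LWE. For every efficient $k$-wise SQ algorithm with tolerance $\tau$ that receives $\pi$, there is a legal oracle for real examples with the following property. With probability $1-\mathrm{negl}(n)$ over $(K,P,\pi)$ and all coins, every query $\phi$ that the algorithm asks satisfies
$$|v(\phi)-v_0(\phi)|\le\tau/2.$$

Appendix C gives the proof.

**Technical challenges.** Two difficulties determine the form of the construction.

**(i)** The security argument appears circular. The lock hides $K$ only while $P$ is hidden, and the queries hide $P$ only while $K$ is hidden. We break the circle by bounding the *second moment* of $v(\phi)-v_0(\phi)$. This moment is the mean of an experiment that uses only $2k$ real labels. So few labels leave $L(P)$ almost uniform, even to someone who knows $K$.

**(ii)** In Theorem 4.2, the distribution may depend on all the secrets. It could try to make the labels hard to predict while revealing too little about $P$ to open the lock. The margin in (4.1) and the norm bound (4.2) prevent this. The mean feature vector of any diffuse distribution of positive points has few large coordinates, and many of them lie on the graph of $P$.

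## 5 Separating Noise-Tolerant Learning from Statistical Queries

Throughout this section, assume LWE and fix a polynomial $k(n)\ge1$. Each class below has one concept for each valid triple $(K,P,\pi)$. The three theorems are proved in Appendix D.

**Hint in the labels.** Inputs are $(g,i,x)$, where $g$ has $\lceil\log_2n\rceil$ bits, $i$ indexes a bit of $\pi$, and $x\in\{0,1\}^n$. The class $\mathcal C^{(1)}$ consists of the functions
$$c(g,i,x)=\begin{cases}\pi_i&\text{if }g=0,\\ f_{K,P}(x)&\text{otherwise.}\end{cases}$$

**Theorem 5.1 (Uniform distribution).** On the uniform distribution, $\mathcal C^{(1)}$ is efficiently learnable with noise and has $k$-wise SQ error at least $\frac12-\frac2n$.

**Hint in the inputs.** The class $\mathcal C^{(2)}$ consists of the functions
$$c(\pi',x)=\mathbf 1\{\pi'=\pi\}\,f_{K,P}(x).$$
Let $D_\pi$ be the distribution of $(\pi,x)$ for uniform $x$.

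**Theorem 5.2 (Unlabeled data).** One algorithm efficiently learns $\mathcal C^{(2)}$ with noise on every distribution. When the target with hint $\pi$ is paired with $D_\pi$, the class has $k$-wise SQ error at least $\frac12-\frac2n$. This holds even for algorithms that are given $\pi$, and so know and can sample the input distribution.

**Hint in a second halfspace.** Let $f^0$ denote construction (4.1) with degree parameter $d_0=|\pi|$. Let $P_\pi$ be the polynomial whose coefficients are the bits of $\pi$. For a public feature key $K_0$, the class $\mathcal C^{(3)}_{K_0}$ consists of the functions
$$c(x)=f^0_{K_0,P_\pi}(x)\wedge f_{K,P}(x).$$

**Theorem 5.3 (Both properties for one class).** For all but a $2^{-\Omega(n)}$ fraction of the strings $K_0$, the following hold. One algorithm, given $K_0$, efficiently learns $\mathcal C^{(3)}_{K_0}$ with noise on every distribution. On the uniform distribution the class has $k$-wise SQ error at least $\frac14-\frac2n$, even for algorithms given $K_0$.

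The learners in Theorems 5.1 and 5.2 need no advice and no public string.

**Remark 5.4 (Size of the gap).** Suppose Facts 3.4 and 3.5 hold against circuits of size $2^{n^a}$ with advantage $2^{-n^a}$, for some $a>0$. The reductions in Appendix C lose only polynomial factors in the running time and in $1/\tau$; see (C.1). The lower bounds then hold for time and inverse tolerance up to $2^{n^{a'}}$, for some $a'>0$.

**Remark 5.5 (Role of the assumption).** An SQ algorithm with unlimited time can learn $\mathcal C^{(1)}$: it reads $\pi$, decrypts $K$ by exhaustive search, and queries the feature averages. So the restriction to efficient algorithms is needed for this class. On the other hand, if parities are efficiently learnable with noise, then they already separate the two models. Equivalence on the uniform distribution would therefore require that LWE is false and that noisy parity is hard.

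## 6 Conclusion

Under LWE, efficient learning with random classification noise is strictly stronger than efficient SQ learning. This remains true on the uniform distribution, in the presence of unlabeled data, and when the learner must be polynomial in $1/(1-2\eta)$.

Two limitations remain. First, our lower bounds are conditional. We do not know whether a class that is efficiently learnable with noise, in the sense of Definition 3.1, can have superpolynomial information-theoretic SQ complexity on a fixed distribution. Second, our classes are built for the purpose, and it would be interesting to find a natural class with the same behavior.

# Appendix

**Contents**

- A: Proof of Lemma 4.1
- B: Proof of Theorem 4.2
- C: Proof of Theorem 4.3
- D: Proofs of Theorems 5.1–5.3

## A Proof of Lemma 4.1

**Label balance.** Let $S$ be a sum of $q$ independent uniform signs. By symmetry,
$$p=\tfrac12-\tfrac12\Pr\big[|S|<\sqrt q/n\big].$$
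At most $\sqrt q/n+1$ possible values of $S$ lie in this interval, and each has probability at most $1/\sqrt q$. The interval therefore has probability at most $2/n$.

**Spreading.** Fix a set $X$ of $T$ inputs, and let $Z_i=\sum_{x\in X}u_K(x)_i$ for $i\in\mathbb F_q^2$. The $Z_i$ are independent, and each is a sum of $T$ independent signs. For a standard Gaussian $g$,
$$\mathbb E\,e^{Z_i^2/(4T)}=\mathbb E\,e^{gZ_i/\sqrt{2T}}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$
By Markov's inequality,
$$\Pr\Big[T^{-2}\sum_iZ_i^2>8n\Big]\le 2^{T/2}e^{-2nT}.$$
There are at most $2^{nT}$ sets $X$, and $2^{nT+T/2}e^{-2nT}\le2^{-n}$. So with probability at least $1-2^{-n}$, the bound in (4.2) holds for the uniform distribution on every set of size $T$.

Every distribution whose masses are at most $1/T$ is a convex combination of such uniform distributions. Convexity of the squared norm finishes the proof. ∎

## B Proof of Theorem 4.2

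The statistical part of the learner needs neither the key nor the hint. It turns the examples into circuits that take the key as input.

**Lemma B.1.** There are a polynomial $\Lambda(n,d)$ and an algorithm as follows. Let $K$ be spreading, let $c\le f_{K,P}$, and let $D$ be arbitrary. Given $n,d,\epsilon,\gamma$ and noisy examples of $c$, the algorithm runs in time $\mathrm{poly}(n,d,1/\epsilon,1/\gamma)$. It outputs a hypothesis $h_0$ and a collection of circuits of depth at most $\Lambda$, each mapping keys to subsets of $\mathbb F_q^2$. With probability at least $3/4$, either $\mathrm{err}(h_0)\le\epsilon$ or $P\in\mathrm{List}(\Gamma(K))$ for some circuit $\Gamma$ in the collection.

To prove the theorem, run this algorithm. For each circuit $\Gamma$, compute $e=\mathrm{Eval}_{pk}(\Gamma,ct)$, and run $O(e,j)$ for each of the polynomially many list indices $j$.

By validity, every output other than $\bot$ equals $K$. If $P$ is the $j$th entry of $\mathrm{List}(\Gamma(K))$, then $Q(e,j)=L(P)$, so $O$ does output $K$.

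Once $K$ is known, compute $\mathrm{List}(\Gamma(K))$ in the clear for every $\Gamma$. Output $h_0$ and the pairs $(K,P')$ for all $P'$ in these lists. If the lock never opens, output $h_0$ and the empty list. ∎

### B.1 Proof of Lemma B.1

Assume first that $1/(\gamma\epsilon)<2^n$. The other case is treated at the end.

**Step 1: memorize the heavy points.** Draw $\lceil(2T/\epsilon)\ln(24T/\epsilon)\rceil$ examples and let $H$ be the set of their inputs. At most $2T/\epsilon$ points have mass at least $\epsilon/(2T)$. By a union bound, $H$ contains all of them except with probability $1/12$.

Using a fresh sample, let $h_0(x)$ be the majority of the labels observed at $x$ when $x\in H$. Put $h_0=0$ outside $H$.

Consider $x\in H$ with mass at least $\epsilon/(2|H|)$. For an example $(x_j,\hat y_j)$, the variable $\mathbf 1\{x_j=x\}(2\hat y_j-1)$ has mean $D(x)(1-2\eta)(2c(x)-1)$. This has magnitude at least $\gamma\epsilon/(2|H|)$. By Hoeffding's inequality, $\mathrm{poly}(|H|/(\gamma\epsilon))$ examples make $h_0$ correct at all such points, except with probability $1/12$. In that case
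$$\mathrm{err}(h_0)\le\epsilon/2+\mu,\qquad\text{where }\mu=D\{x\notin H:\ c(x)=1\}.$$
If $\mu\le\epsilon/2$ we are done, so suppose $\mu>\epsilon/2$.

**Step 2: the mean of the remaining positive points identifies $P$.** Let $\nu$ be $D$ conditioned on $x\notin H$ and $c(x)=1$, and let $w=\mathbb E_\nu u_K(x)$. Every mass of $\nu$ is at most $1/T$, and $f_{K,P}=1$ on its support. By (4.1) and (4.2),
$$\|w\|^2\le8n,\qquad \sum_a w_{a,P(a)}\ge\sqrt q/n.\tag{B.1}$$

Put $t=1/(4n\sqrt q)$. We claim that $P\in\mathrm{List}(W)$ whenever
$$\{i:w_i\ge2t\}\subseteq W\subseteq\{i:w_i\ge t\}.\tag{B.2}$$

The second inclusion gives $|W|\le8n/t^2=128n^3q$. Now let $A=\{a:w_{a,P(a)}\ge2t\}$. The terms outside $A$ contribute at most $2tq=\sqrt q/(2n)$ to the sum in (B.1). By Cauchy–Schwarz,
$$\frac{\sqrt q}{2n}\le\sum_{a\in A}w_{a,P(a)}\le\sqrt{8n|A|}.$$
Hence $|A|\ge q/(32n^3)$. The first inclusion puts $(a,P(a))$ in $W$ for every $a\in A$, which proves the claim.

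**Step 3: estimate the mean from noisy labels.** Define
$$S_0=\mathbb E\big[\mathbf 1\{x\notin H\}\,u_K(x)\big],\qquad S_1=\mathbb E\big[\hat y\,\mathbf 1\{x\notin H\}\,u_K(x)\big].$$
Since $\mathbb E[\hat y\mid x]=\eta+(1-2\eta)c(x)$, we have
$$S_1-\eta S_0=\sigma w,\qquad\text{where }\sigma=(1-2\eta)\mu\ge\gamma\epsilon/2.$$

Let $G=\lceil16/(\gamma\epsilon t)\rceil$. Draw $m=\lceil2G^2\ln(48T)\rceil$ fresh examples, and let $\hat S_0,\hat S_1$ be the corresponding empirical means, viewed as functions of the key. At the true key, Hoeffding's inequality shows that all $2T$ coordinates are accurate to $1/G$, except with probability $4Te^{-m/(2G^2)}\le1/12$.

For each pair $\hat\eta,\hat b\in\{0,1/G,\dots,1\}$, output the circuit
$$\Gamma_{\hat\eta,\hat b}:\quad K\longmapsto\{i:\ \hat S_{1,i}-\hat\eta\,\hat S_{0,i}\ge\hat b\},$$
with the examples hard-wired. One pair satisfies $|\hat\eta-\eta|\le1/G$ and $|\hat b-\frac32\sigma t|\le1/G$. For that pair and every $i$,
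$$\Big|\big(\hat S_{1,i}-\hat\eta\hat S_{0,i}-\hat b\big)-\sigma\big(w_i-\tfrac32t\big)\Big|\le\frac4G\le\frac{\sigma t}2.$$
Thus $W=\Gamma_{\hat\eta,\hat b}(K)$ satisfies (B.2). The three failure probabilities sum to at most $1/4$.

**Step 4: size and depth.** Output bit $i$ of the circuit tests the integer inequality
$$\sum_{j\le m:\ x_j\notin H}(G\hat y_j-G\hat\eta)\,u_K(x_j)_i\ \ge\ mG\hat b.$$
Each feature is computed from $K$ by a circuit of size $\mathrm{poly}(n,d)$, and all features are computed in parallel. The sum uses $\lceil\log_2m\rceil$ levels of adders on integers of $O(\log(mG))$ bits.

Because $1/(\gamma\epsilon)<2^n$, we have $\log(mG)=O(n+\log d)$. So the depth is bounded by a fixed polynomial $\Lambda(n,d)$, and the size is $\mathrm{poly}(n,d,m)$.

Finally, suppose $1/(\gamma\epsilon)\ge2^n$. Take $H=\{0,1\}^n$ in Step 1 and output no circuits. Then $\mu=0$, and the running time is still within the stated bound. ∎

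## C Proof of Theorem 4.3

By padding, assume the algorithm asks exactly $M\le\mathrm{poly}(n)$ queries. Its *dummy run* answers each query by its empirical frequency on $\lceil2n/\tau^2\rceil$ fresh $k$-tuples of dummy examples. A $\mathrm{Bernoulli}(p)$ bit can be sampled exactly by summing $q$ random signs. So the dummy run is an efficient procedure whose only input is $\pi$.

**Lemma C.1.** Let $\mathcal B$ be an efficient randomized procedure that maps $\pi$ to a $k$-wise query $\phi$. Then
$$\mathbb E\big[(v(\phi)-v_0(\phi))^2\big]\le\zeta:=(2k^2+2)2^{-n}+2\xi_{\rm obf}+2\xi_{\rm enc}.$$
Here $\xi_{\rm obf}$ and $\xi_{\rm enc}$ bound the distinguishing advantages in Facts 3.5 and 3.4 for circuits of size polynomial in $n$ and the running time of $\mathcal B$.

Let $\phi_1,\dots,\phi_M$ be the queries of the dummy run. Apply the lemma to the procedure that outputs one of them uniformly at random. This gives
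$$\sum_j\mathbb E\big[(v(\phi_j)-v_0(\phi_j))^2\big]\le M\zeta.$$
By Markov's inequality, all $M$ differences have magnitude at most $\tau/2$ except with probability $4M\zeta/\tau^2$. By Hoeffding's inequality, each answer is within $\tau/2$ of $v_0(\phi_j)$ except with probability $2e^{-n}$. Outside an event of probability
$$4M\zeta/\tau^2+2Me^{-n}=\mathrm{negl}(n),\tag{C.1}$$
every answer of the dummy run is therefore legal for real examples.

Define the oracle to return the dummy answer whenever that answer is legal, and $v(\phi)$ otherwise. This oracle is always legal. Outside the event in (C.1), the interaction with it coincides with the dummy run, which proves the theorem. ∎

### C.1 Proof of Lemma C.1

Draw independent uniform $k$-tuples of inputs $\mathbf x,\mathbf x'$. Let $\mathbf y,\mathbf y'$ be their labels under $f_{K,P}$, and put
$$V=(\pi,\mathbf x,\mathbf x',\mathbf y,\mathbf y').$$
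From $V$, compute $\phi=\mathcal B(\pi)$. Draw fresh tuples $\mathbf r,\mathbf r'$ of uniform strings and $\mathbf b,\mathbf b'$ of $\mathrm{Bernoulli}(p)$ bits, and set
$$Z=\big(\phi(\mathbf x,\mathbf r,\mathbf y)-\phi(\mathbf x,\mathbf r,\mathbf b)\big)\big(\phi(\mathbf x',\mathbf r',\mathbf y')-\phi(\mathbf x',\mathbf r',\mathbf b')\big).$$
Given $(K,P,\phi)$, the two factors are independent and each has mean $v(\phi)-v_0(\phi)$. So $\mathbb EZ$ is the quantity we must bound.

The variable $Z\in\{-1,0,1\}$ is efficiently sampled from $V$. Consider the distinguisher that accepts with probability $(1+Z)/2$. It shows that if two distributions of $V$ can be distinguished with advantage at most $\xi$, then their values of $\mathbb EZ$ differ by at most $2\xi$. We change the distribution of $V$ three times, always keeping $\mathbf y,\mathbf y'$ as the labels under $f_{K,P}$.

**Hybrid 1: replace the lock value $L(P)$ by an independent uniform $\alpha$.** Condition on $K,\mathbf x,\mathbf x'$. Then $P$ is a uniform string of at least $3n+2k$ bits, and $(\mathbf y,\mathbf y')$ is a $2k$-bit function of it. By Fact 3.7, $(L,L(P),\mathbf y,\mathbf y')$ is within total variation $2^{-n}$ of $(L,\alpha,\mathbf y,\mathbf y')$. The view $V$ is generated from these variables with no further use of $P$. So $\mathbb EZ$ changes by at most $2\cdot2^{-n}$.

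**Hybrid 2: replace $O$ by the output of $\mathrm{Sim}$.** Condition on $K,P,L,pk,sk,ct,\mathbf x,\mathbf x'$. This fixes the circuit $Q$, the message $K$, and every part of $V$ other than $O$. The lock value $\alpha$ is still uniform. By Fact 3.5, with the fixed values hard-wired into the distinguisher, $\mathbb EZ$ changes by at most $2\xi_{\rm obf}$.

**Hybrid 3: replace $ct$ by an encryption of zeros.** After Hybrid 2, generating $V$ does not use $sk$. Condition on $K,P,\mathbf x,\mathbf x'$ and apply semantic security to $(pk,ct)$. Then $\mathbb EZ$ changes by at most $2\xi_{\rm enc}$.

In Hybrid 3, the hint, and hence $\phi$, is independent of $(K,P,\mathbf x,\mathbf x')$. Condition on $\phi,P,\mathbf x,\mathbf x',\mathbf r,\mathbf r'$, so that $K$ is still uniform.

Suppose the $2k$ inputs are distinct. Since $2k\le T$, their feature vectors are independent and uniform. Their labels are then independent $\mathrm{Bernoulli}(p)$ bits, so $\mathbf y,\mathbf y',\mathbf b,\mathbf b'$ are independent and identically distributed. The conditional mean of $Z$ is therefore zero.

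The inputs fail to be distinct with probability at most $2k^22^{-n}$. Adding the three changes gives $\mathbb EZ\le\zeta$ in the original experiment. ∎

## D Proofs of Theorems 5.1–5.3

### D.1 The learners

It suffices to produce, with probability at least $1/2$, a polynomial-size list of hypotheses that contains one of error at most $\epsilon/2$. To see this, repeat $\lceil\log_2(2/\beta)\rceil$ times and pool the lists, obtaining $R$ hypotheses in total. A hypothesis $h$ disagrees with a noisy label with probability $\eta+(1-2\eta)\mathrm{err}(h)$. Choose the hypothesis with the fewest disagreements on $O(\log(2R/\beta)/(\gamma\epsilon)^2)$ fresh examples. By Hoeffding's inequality, its error is within $\epsilon/2$ of the best, except with probability $\beta/2$ (Angluin and Laird, 1988).

Below, Theorem 4.2 and Lemma B.1 are always called with accuracy $\epsilon/2$ and fresh examples. A call on an unverified hint is stopped at the time bound for valid hints, and malformed outputs are discarded.

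**Class $\mathcal C^{(1)}$.** For each index $i$, an example has $g=0$ and that index with probability at least $1/(2n|\pi|)$. Majority votes on $\mathrm{poly}(n,1/\gamma)$ examples therefore recover all of $\pi$ with probability at least $0.9$.

The examples with $g\ne0$ are noisy uniform examples of $f_{K,P}$. With probability at least $0.9$, a polynomial-size sample contains enough of them to apply Theorem 4.2. Take $h_0$ and the functions $f_{K',P'}$ for all listed pairs, and extend each to $g=0$ using $\pi$. The total failure probability is at most $0.1+0.1+0.25<1/2$.

**Class $\mathcal C^{(2)}$.** Include the zero hypothesis. It suffices if the prefix $\pi$ has probability at most $\epsilon/2$. Otherwise $\pi$ appears among the prefixes of $\lceil6/\epsilon\rceil$ examples with probability at least $0.9$.

Let $m$ be the sample size in Theorem 4.2. For each observed prefix $\pi'$, draw $\lceil20m/\epsilon\rceil$ further examples and keep the first $m$ with that prefix. For $\pi'=\pi$ there are enough of them with probability at least $0.9$, by Markov's inequality applied to the waiting time. Apply Theorem 4.2 with hint $\pi'$. Extend $h_0$ and each $f_{K',P'}$ by zero outside the prefix $\pi'$. The failure probability is again less than $1/2$.

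**Class $\mathcal C^{(3)}_{K_0}$.** Suppose $K_0$ is spreading. Since $c\le f^0_{K_0,P_\pi}$, Lemma B.1 applies with degree parameter $d_0$. Evaluate its circuits at the public key $K_0$ and decode. With probability at least $3/4$, this gives either an accurate hypothesis or a list of candidate hints containing $\pi$.

Since also $c\le f_{K,P}$, we can apply Theorem 4.2 to each candidate $\pi'$. Include all the memorizing hypotheses, and all the conjunctions $f^0_{K_0,P_{\pi'}}\wedge f_{K',P'}$. With probability at least $1/2$, this list contains an accurate memorizing hypothesis or $c$ itself.

### D.2 The lower bounds

In each of the three cases, a labeled example from the hard distribution is computed from a real example $(x,r,f_{K,P}(x))$ by a polynomial-size circuit built from $\pi$. For $\mathcal C^{(1)}$ take $r=(g,i)$. For $\mathcal C^{(3)}_{K_0}$, hard-wire $K_0$. An efficient SQ algorithm for the class therefore gives an algorithm of the kind in Theorem 4.3.

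Decrease its tolerance so that $\tau\le1/n$; answers that are legal for the smaller tolerance are legal for the original one. Append one last query $\phi_h$, which tests whether the output hypothesis $h$ mislabels the first example. Then $v(\phi_h)=\mathrm{err}(h)$. By Theorem 4.3, with probability $1-\mathrm{negl}(n)$ the triple is valid and
$$\mathrm{err}(h)\ge v_0(\phi_h)-\frac1{2n}.\tag{D.1}$$

Any prediction differs from an independent $\mathrm{Bernoulli}(p)$ label with probability at least $p\ge\frac12-\frac1n$. We use this to bound $v_0(\phi_h)$ in each case.

**Class $\mathcal C^{(1)}$.** The label is the dummy bit whenever $g\ne0$. Hence
$$v_0(\phi_h)\ge\Big(1-\frac1n\Big)\Big(\frac12-\frac1n\Big)\ge\frac12-\frac3{2n}.$$

**Class $\mathcal C^{(2)}$.** The label is always the dummy bit, so $v_0(\phi_h)\ge\frac12-\frac1n$.

**Class $\mathcal C^{(3)}_{K_0}$.** The label is the dummy bit on a set of measure $\rho=\mathbb E_xf^0_{K_0,P_\pi}(x)$. For fixed $\pi$ and uniform $K_0$, Lemma 4.1 gives $\mathbb E\rho\ge\frac12-\frac1n$. Pairwise independence gives $\mathrm{Var}(\rho)\le2^{-n}$. By Chebyshev's inequality,
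$$\Pr_{K_0,\pi}\Big[\rho<\frac12-\frac2n\Big]\le n^22^{-n}.$$
By Markov's inequality and Lemma 4.1, all but an $n2^{-n/2}+2^{-n}$ fraction of the keys $K_0$ are spreading and satisfy $\Pr_\pi[\rho<\frac12-\frac2n]\le n2^{-n/2}$. For any such key, except with negligible probability,
$$v_0(\phi_h)\ge\rho\,p\ge\frac14-\frac3{2n}.$$

Substituting into (D.1) gives the three error bounds for a random target, with probability $1-\mathrm{negl}(n)$. By averaging, each bound holds with probability $1-\mathrm{negl}(n)$ for some fixed valid target. ∎
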